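# CALIBRATED DUELS FOR NONLINEAR CONTEXTUAL BANDITS AND RL: SECOND-ORDER REGRET FOR THE BEST PARTITION IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known second-order regret bounds for nonlinear contextual bandits multiply the total noise variance by the complexity of the whole function class, and the sharpest ones need a model of the noise. We give an algorithm that needs no such model and charges noise only the complexity of the region where it occurs. Simultaneously for every partition $G_1,\dots,G_J$ of the suboptimal rounds, its regret is

$$\widetilde O\Big(\sum_j\sqrt{\kappa_j\textstyle\sum_{t\in G_j}\sigma_t^2}+R\sum_j\kappa_j+R\log N_{\mathcal F}\Big),\qquad \kappa_j=d_j\min\{d_j,\log N_{\mathcal F}\}.$$

Here $d_j$ is the Eluder dimension of the actions played in $G_j$, $N_{\mathcal F}$ is the covering number, $\sigma_t^2$ is the unknown variance, and $R$ is the reward range. A single group already gives the best previous bound without its second-moment assumption. Other partitions can make the leading term smaller by a factor polynomial in the dimension. We complement this with a lower bound and a horizon-free version for model-based reinforcement learning. The algorithms are not oracle-efficient.

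## 1 INTRODUCTION

In a contextual bandit, an agent repeatedly selects an action and observes a noisy reward whose mean belongs to a known class $\mathcal F$. Second-order regret bounds replace the number of rounds $T$ by the total variance $\Lambda=\sum_t\sigma_t^2$, which the agent does not know. For a class with Eluder dimension $d_{\mathcal F}$, Pacchiano (2025) and Jia et al. (2024) obtained the leading term $d_{\mathcal F}\sqrt{\Lambda\log N_{\mathcal F}}$. The multi-level regression algorithm UCB-MLR [MLR, Theorem 4.2] improved this to

$$\widetilde O\Big(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,\Lambda}+\max\{1,C\}\,R\,d_{\mathcal F}\log N_{\mathcal F}\Big).\tag{1.1}$$

That result assumes a second function class containing the conditional second moment of the reward. The factor $C$ grows with the complexity of this class, and [MLR] leaves its removal open.

Although (1.1) is sharp in the worst case, it prices every unit of variance at $d_{\mathcal F}\log N_{\mathcal F}$. It does so even if only one action is noisy, or if the problem splits into many small ones. This suggests the following question.

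*Without a model of the noise, can an algorithm pay in each part of a problem only for the variance and complexity of that part, even when the parts are chosen in hindsight?*

Table 1: Leading regret terms with unknown variances. Here $d$ is the linear dimension, $\mathcal P$ is a class of reward distributions, and $\Lambda_j$ is the total variance in group $j$.

| Algorithm | Extra assumption | Leading term | Oracle-efficient |
|---|---|---|---|
| SAVE (Zhao et al., 2023) | Linear class | $d\sqrt\Lambda$ | Yes |
| DistUCB (Wang et al., 2024) | Distribution class | $\sqrt{d_{\mathcal P}\log N_{\mathcal P}\,\Lambda}$ | Yes |
| Pacchiano (2025); Jia et al. (2024) | None | $d_{\mathcal F}\sqrt{\log N_{\mathcal F}\,\Lambda}$ | Yes |
| UCB-MLR [MLR] | Second-moment class | $\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,\Lambda}$ | Yes |
| UCB-CD (Theorem 4.1) | None | $\sum_j\sqrt{\kappa_j\Lambda_j}$ for every partition | No |

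We show that it can.

- **A bound for all partitions.** UCB-CD competes with every partition of the suboptimal rounds, with no cost for describing the partition (Theorem 4.1). One group gives (1.1) without the second class and without $C$. If the noisy rounds have Eluder dimension $k$, two groups give the leading term $k\sqrt\Lambda$, however large $d_{\mathcal F}$ and $N_{\mathcal F}$ are.
- **A lower bound.** The leading term, including the factor $\min\{d_j,\log N_{\mathcal F}\}$, is tight up to logarithms when there are few groups or the class size is unrestricted (Theorem 4.3).
- **Reinforcement learning.** The same estimator strengthens the horizon-free bound of [MLR, Theorem 5.1] to all partitions of the steps (Theorem 5.1).

**Notations** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\iota=\log(4T/\delta)$, where $T\ge2$ and $\delta\in(0,1)$. The $\epsilon$-covering number of $\mathcal F$ in the sup norm is $N_{\mathcal F}(\epsilon)$. In bounds, Eluder dimensions and log-covering numbers below 1 are replaced by 1. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithmic factors.

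## 2 RELATED WORK

**Second-Order Regret in Contextual Bandits** The closest work is [MLR], which builds on the layered method of Zhao et al. (2023). Ye et al. (2025) treat heavy tails under a second-moment model. Jia et al. (2024) and He & Gu (2025) prove lower bounds in terms of $\Lambda$ and the global dimension. Zhao et al. (2026) go below the total variance for simple regret in linear bandits with a fixed action set and observed variances. Bakhtiari et al. (2025) localize the Eluder dimension near the true function, whereas we localize it on sets of actions. For multi-armed bandits, UCB-V (Audibert et al., 2009) already pays separately for the variance of each suboptimal arm. Our theorem extends this behavior to general classes, where no decomposition is given.

**Horizon-free Regret in Model-based RL** We use the value-targeted regression of Ayoub et al. (2020). Variance-dependent, horizon-free bounds appear in Zhao et al. (2023), Huang et al. (2024), Wang et al. (2025) and [MLR]. Each uses the complexity of the entire model class.

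**Origins of the Techniques** Our weights come from defensive forecasting (Vovk et al., 2005), and their guarantee is a one-sided relative of moment multicalibration (Gupta et al., 2022). Flooring a variance estimate by an uncertainty term follows Zhou & Gu (2022). Tests between balls of hypotheses go back to Le Cam and Birgé (Birgé, 1983). Indexing hypotheses by small sets of rounds follows Ben-David et al. (2009). The list argument in Appendix A adapts Russo & Van Roy (2013), and the lower bound uses the multi-task construction of Lattimore & Szepesvári (2020, Chapter 24).

## 3 PRELIMINARIES

**Nonlinear Contextual Bandits** In round $t\in[T]$ the agent sees a finite set $\mathcal X_t\subseteq\mathcal X$, picks $x_t\in\mathcal X_t$, and observes $y_t=f_*(x_t)+\varepsilon_t\in[0,R]$. The decision set and the noise law may depend on the past, and the noise law may also depend on $x_t$.

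Let $\mathbb E_t$ condition on everything before $y_t$ is drawn. A sequence is *predictable* if its $t$-th term is determined by this information. We assume $\mathbb E_t\varepsilon_t=0$ and take all suprema to be measurable. Put

$$\sigma_t^2=\mathbb E_t\varepsilon_t^2,\qquad \Delta_t=\max_{x\in\mathcal X_t}f_*(x)-f_*(x_t),\qquad \mathrm{Regret}(T)=\sum_t\Delta_t.$$

**Assumption 3.1** (Realizability). The agent knows a class $\mathcal F\subseteq[0,R]^{\mathcal X}$ that has finite covering numbers and contains $f_*$.

**Definition 3.2** (Eluder dimension of a set). A point $x$ is $\epsilon$-independent of $x'_1,\dots,x'_n$ if some $f,f'\in\mathcal F$ satisfy
$$\sum_i(f(x'_i)-f'(x'_i))^2\le\epsilon^2\quad\text{and}\quad|f(x)-f'(x)|>\epsilon.$$
For $\mathcal Z\subseteq\mathcal X$, let $\dim_{\mathcal F}(\epsilon;\mathcal Z)$ be the greatest length of a sequence in $\mathcal Z$ whose points are each $\epsilon'$-independent of their predecessors, for a common $\epsilon'\ge\epsilon$.

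Given a scale $\epsilon$ and a set of rounds $G$, define

$$d(G)=\dim_{\mathcal F}(\epsilon;\{x_t:t\in G\}),\quad \kappa(G)=d(G)\min\{d(G),\log N_{\mathcal F}(\epsilon)\},\quad \Lambda(G)=\sum_{t\in G}\sigma_t^2.$$

Both $d(G)$ and $\kappa(G)$ are nondecreasing in $G$ and nonincreasing in $\epsilon$. The default scale is $\epsilon=R/T$, at which we write $d_{\mathcal F}=\dim_{\mathcal F}(\epsilon;\mathcal X)$ and $N_{\mathcal F}=N_{\mathcal F}(\epsilon)$.

**MDPs with General Function Approximation** An episodic MDP has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, and an unknown kernel $\mathbb P$ in a known class $\mathcal P$. The known rewards $r_h\ge0$ sum to at most 1 along any sequence of state-action pairs.

Let $\mathcal V$ be the set of measurable functions $\mathcal S\to[0,1]$. For $V\in\mathcal V$, write $[\mathbb PV](s,a)$ and $[\mathbb VV](s,a)$ for the mean and variance of $V$ at the next state. The induced class is $\mathcal F=\{(s,a,V)\mapsto[PV](s,a):P\in\mathcal P\}$, and $f_*$ corresponds to $\mathbb P$. The agent fixes a deterministic Markov policy $\pi^k$ before episode $k$. With $V_h^\pi$ and $V_h^*$ the usual value functions,

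$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

## 4 CALIBRATED DUELS FOR CONTEXTUAL BANDITS

### 4.1 ALGORITHM DESCRIPTION

Rescale so that $R=1$, and let $\Xi=\{2^{-i}:i\in\mathbb Z,\ 0\le i\le\log_2T\}$. The algorithm maintains a shrinking set $\mathcal F_t\subseteq\mathcal F$.

The *range* of a set $C\subseteq\mathcal F$ in round $t$ is the smallest closed interval containing $\{f(x_t):f\in C\cap\mathcal F_t\}$. Let $b_t$ be the length of the range of $\mathcal F$, and let $z_t$ be the squared distance from $y_t$ to that range. If $\mathcal F_t$ is empty, then $b_t$, $z_t$ and suprema over $\mathcal F_t$ are set to 0.

**Cells and Duels** A *cell* is a predictable nonincreasing sequence $C=(C_t)$ of subsets of $\mathcal F$. We use two kinds of families of cells.

- *Net cells.* For each $\epsilon\in\Xi$, fix a minimal $\epsilon$-cover $\mathcal N_\epsilon$. Each $\phi\in\mathcal N_\epsilon$ labels the constant cell $\{f\in\mathcal F:\|f-\phi\|_\infty\le\epsilon\}$.
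- *Sample cells.* For each nonempty $I\subseteq[T]$, each $q\in\{0,\dots,T^2\}^I$ labels the cell
$$C_t=\{f\in\mathcal F:\lfloor T^2f(x_s)\rfloor=q_s\text{ for all }s\in I\cap[t]\}.$$

A *duel* $e=(C,C')$ is an ordered pair of labeled cells with the same $\epsilon$ or the same $I$. Its prior weight is, respectively,

$$p(e)=\frac1{2|\Xi||\mathcal N_\epsilon|^2}\qquad\text{or}\qquad p(e)=\big(4T(T^2+1)^2\big)^{-|I|}.$$

These weights sum to $\frac12+(1+\frac1{4T})^T-1\le1$.

Suppose the ranges of $C_t$ and $C'_t$ are nonempty and disjoint, with nearest endpoints $a$ and $a'$ respectively. Then put $g_t(e)=a'-a$ and $m_t(e)=(a+a')/2$. In all other cases put both equal to 0. With the weights $w_s$ defined below, the duel has *evidence* and *score*

$$E_t(e)=\sum_{s\le t}w_sg_s(e)^2,\qquad Z_t(e)=\sum_{s\le t}w_sg_s(e)\,(y_s-m_s(e)).\tag{4.1}$$

Reversing a duel preserves $p$ and $E_t$ and negates $Z_t$.

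**Variance Calibration** The estimator also takes a finite family of *targets*, with prior weights $p(u)$ summing to at most 1. A target is a predictable sequence $u$ with $0\le u_t\le b_t$ whose sum we wish to bound. For a duel or a target, let $\ell=\log(8/(\delta p))$ and assign it the initial wealth $M_0=p$.

Before observing $y_t$, compute

$$\begin{gathered}A_t=\sum_eM_{t-1}(e)g_t(e)^2,\qquad B_t=\sum_uM_{t-1}(u)u_t,\\ \rho_t=\begin{cases}A_t/B_t&\text{if }A_t<B_t,\\1&\text{otherwise,}\end{cases}\qquad v_t=\max\{\rho_t,b_t\},\qquad w_t=1/v_t.\end{gathered}\tag{4.2}$$

The variance forecast $v_t$ is positive, because $b_t=0$ forces $B_t=0$ and $\rho_t=1$. Also $|g_t(e)|\le b_t\le v_t\le1$. After observing $y_t$, update

$$\begin{aligned}M_t(e)&=M_{t-1}(e)\big[1+\tfrac12w_t^2g_t(e)^2(z_t-v_t)\big],\\ M_t(u)&=M_{t-1}(u)\big[1+\tfrac12\rho_tw_t^2u_t(v_t-z_t)\big].\end{aligned}\tag{4.3}$$

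Thus duels bet that the forecast is too small, and targets bet that it is too large.

**Elimination and Upper Confidence Bound** A cell is removed when it loses a duel that has enough evidence:

$$\mathcal F_{t+1}=\mathcal F_t\setminus\bigcup\big\{C_t:\ e=(C,C'),\ E_t(e)\ge300\,\ell(e),\ Z_t(e)\ge0\big\}.\tag{4.4}$$

For bandits, there is one target for each $\epsilon,\alpha\in\Xi$ and $\phi\in\mathcal N_\epsilon$:

$$u_t=\min\Big\{b_t,\big(\max_{x\in\mathcal X_t}\phi(x)-\phi(x_t)-\alpha\big)_+\Big\},\qquad p(u)=\frac1{|\Xi|^2|\mathcal N_\epsilon|}.\tag{4.5}$$

---
**Algorithm 1** UCB-CD

Set $\mathcal F_1=\mathcal F$ and $M_0=p$. For $t=1,\dots,T$:

1. Choose $x_t\in\arg\max_{x\in\mathcal X_t}\sup_{f\in\mathcal F_t}f(x)$.
2. Compute $w_t$ by (4.2), using the targets (4.5).
3. Observe $y_t$, and update (4.1) and (4.3).
4. Form $\mathcal F_{t+1}$ by (4.4).

---

**Computational Complexity** The algorithm enumerates duels, and we do not know how to implement it with a regression oracle. For a finite class, take $\mathcal N_\epsilon=\mathcal F$ and keep only the sets $I$ with $T^{|I|}\le|\mathcal F|$. The running time is then polynomial in $|\mathcal F|$, $T$ and $\max_t|\mathcal X_t|$. For an omitted $I$, net duels already have $\ell(e)\lesssim\iota|I|$, so the bounds hold with $|\mathcal F|$ in place of $N_{\mathcal F}$.

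### 4.2 REGRET BOUND

**Theorem 4.1.** Under Assumption 3.1, the following holds for UCB-CD with probability at least $1-\delta$. For every $\epsilon\in[R/T,R]$ and every partition $G_1,\dots,G_J$ of $\{t:\Delta_t>0\}$,

$$\mathrm{Regret}(T)\lesssim\iota^{3/2}\sum_j\sqrt{\kappa(G_j)\Lambda(G_j)}+R\iota^3\sum_j\kappa(G_j)+R\log N_{\mathcal F}(\epsilon)+\epsilon T\max_j\sqrt{d(G_j)}.$$

*Proof.* Section 4.3 outlines the argument, and Appendices A and B give it in full. □

The scale and the partition may depend on $f_*$, on the variances, and on the entire trajectory. At the default scale, the last term is absorbed by the second.

**Corollary 4.2.** On the same event, the regret satisfies the following bounds.

(a) *One group.* It is $\widetilde O\Big(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\sum_{t:\Delta_t>0}\sigma_t^2}+Rd_{\mathcal F}\log N_{\mathcal F}\Big)$.

(b) *Low-dimensional noise.* If $d(\{t:\sigma_t>0\})\le k$, it is $\widetilde O(k\sqrt\Lambda+Rd_{\mathcal F}\log N_{\mathcal F})$.

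(c) *Gaps.* If $\sigma_t^2\le\eta_j\Delta_t$ for all $j$ and $t\in G_j$, it is $\widetilde O\big(\sum_j\kappa(G_j)(\eta_j+R)+R\log N_{\mathcal F}\big)$.

(d) *Finite domains.* It is $\widetilde O\big(\sum_{x}\sqrt{\Lambda_x}+R|\mathcal X|\big)$, where $\Lambda_x$ is the total variance of the suboptimal plays of $x$.

(e) *Smooth classes.* Let $R=1$, and let $\mathcal F$ lie in the unit Hölder ball of order $s$ on $[0,1]^D$. With constants depending on $s$ and $D$, it is
$$\widetilde O\big(T^{D/(2s+D)}\Lambda^{s/(2s+D)}+T^{D/(s+D)}\big).$$

Part (a) implies (1.1) under fewer assumptions. For a $d$-dimensional linear class whose noisy actions lie on an unknown line, part (b) replaces the leading term $d\sqrt\Lambda$ by $\sqrt\Lambda$. With one group per arm, part (c) gives the rate of UCB-V up to logarithms.

For $\mathcal F=[0,R]^{\mathcal X}$, the leading term of (1.1) is $|\mathcal X|\sqrt\Lambda$, while that of (d) is at most $\sqrt{|\mathcal X|\Lambda}$. Part (e) gives the classical rate $T^{(s+D)/(2s+D)}$ when $\Lambda\asymp T$. Specialized methods attain these classical rates. Here they follow from one algorithm that is given only $\mathcal F$, $R$, $T$ and $\delta$.

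**Theorem 4.3.** Fix an integer $L\ge1$. For $j\in[J]$, fix $\Lambda_j>0$ and integers $D_j\ge2$ and $T_j\ge\max\{D_j^2,4\Lambda_j\}$. There is a family of instances with $R=1$, $T=\sum_jT_j$ and a common class $\mathcal F$, together with a fixed partition $G_1,\dots,G_J$ of $[T]$, such that

$$d(G_j)\lesssim D_j\log D_j\ \text{ at every scale},\qquad \Lambda(G_j)\le\Lambda_j,\qquad \log|\mathcal F|\le\sum_j\min\{D_j,L\}\log D_j.$$

Every algorithm has, on one of these instances,
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac1{40}\sum_j\sqrt{D_j\min\{D_j,L\}\Lambda_j}.$$

*Proof.* See Appendix D. □

On these instances $\kappa(G_j)=\widetilde O(D_j\min\{D_j,JL\})$. The leading term of Theorem 4.1 is therefore tight up to logarithms if $J$ is polylogarithmic or if $L\ge\max_jD_j$. We do not claim that the additive terms are optimal. For one linear group they are $Rd^2$, as in [MLR], whereas SAVE has $Rd$.

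### 4.3 PROOF SKETCH

The next three lemmas concern only the estimator (4.1)–(4.4), with $R=1$. They hold for any predictable inputs $x_t$ and any targets. They also allow (4.4) to be applied only at the ends of consecutive blocks of rounds, provided that $\sum b_t\le2$ in each block. In UCB-CD, each block is one round.

**Calibration of the Weights** The choice (4.2) prevents the total wealth from growing, so no bettor can gain much.

**Lemma 4.4.** For every outcome sequence, round $t$, duel $e$ and target $u$,

$$\sum_{s\le t}w_s^2g_s(e)^2z_s\le3E_t(e)+4\ell(e),\qquad \sum_{s\le t}u_s\le\sum_{s\le t}w_su_s(b_s+3z_s)+4\ell(u).$$

**Summation of Widths in Each Group** The first inequality makes the weights safe for every duel. On any set $G$, two surviving functions are tracked by a duel with $\ell(e)=\widetilde O(\min\{d(G),\log N_{\mathcal F}\})$. That duel does not have to identify $G$, which is why arbitrary groups cost nothing to describe.

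**Lemma 4.5.** There is an event $\mathcal E$ of probability at least $1-3\delta/8$ on which $f_*\in\mathcal F_t$ for all $t$ and the following holds. For every $\epsilon\in\Xi$ and every $G\subseteq[T]$ with $b_t>8\epsilon\sqrt{d(G)}$ for all $t\in G$,

$$\sum_{t\in G}(w_t+w_t^2\sigma_t^2)\,b_t^2\lesssim\iota^3\kappa(G).$$

The second inequality of Lemma 4.4 reduces the sum of a target to sums of $w_tb_t^2$ and $w_tb_t\sigma_t^2$. We can then apply the Cauchy–Schwarz inequality separately in each group.

**Lemma 4.6.** On $\mathcal E$, let $u$ be a target, let $\epsilon\in\Xi$, and let $G_1,\dots,G_J$ be disjoint. Suppose that every $t$ with $u_t>0$ lies in some $G_j$ and satisfies $b_t>8\epsilon\sqrt{d(G_j)}$. Then

$$\sum_tu_t\lesssim\iota^{3/2}\sum_j\sqrt{\kappa(G_j)\Lambda(G_j)}+\iota^3\sum_j\kappa(G_j)+\ell(u).$$

Theorem 4.1 follows because one of the targets (4.5) approximates $\Delta_t$.

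## 5 CALIBRATED DUELS FOR REINFORCEMENT LEARNING

### 5.1 ALGORITHM DESCRIPTION

Put $T=KH$ and identify step $(k,h)$ with round $(k-1)H+h$. The targets are $u_t=(b_t-\alpha)_+$ for $\alpha\in\Xi$, each with prior weight $1/|\Xi|$. The surviving set is constant during episode $k$, and we denote it by $\mathcal F^k$.

---
**Algorithm 2** CD-VTR

For $k=1,\dots,K$:

1. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
$$Q_{k,h}(s,a)=\min\Big\{1,\ r_h(s,a)+\sup_{f\in\mathcal F^k}f(s,a,V_{k,h+1})\Big\},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).$$
2. Run the greedy policy $\pi^k$. Call step $h$ *active* if $\sum_{h'<h}b_{k,h'}<1$.
3. At an active step, apply (4.1)–(4.3) to the input $(s_h^k,a_h^k,V_{k,h+1})$ and the response $V_{k,h+1}(s_{h+1}^k)$. At any other step, use the input $(s_h^k,a_h^k,0)$ and the response 0.
4. Apply (4.4) at the end of the episode.

---

Inactive steps have zero width and zero variance. The widths in an episode thus sum to at most 2, as Section 4.3 requires.

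### 5.2 REGRET BOUND

**Theorem 5.1.** With probability at least $1-\delta$, for every partition $G_1,\dots,G_J$ of $[K]\times[H]$, CD-VTR satisfies

$$\mathrm{Regret}(K)\lesssim\iota^{3/2}\sum_j\sqrt{\kappa_j\mathrm{Var}_j^*}+\iota^3\sum_j\kappa_j,\qquad \mathrm{Var}_j^*=\sum_{(k,h)\in G_j}[\mathbb VV_{h+1}^*](s_h^k,a_h^k).$$

Here $\kappa_j=d_j\min\{d_j,\log N_{\mathcal F}\}$ and $d_j=\dim_{\mathcal F}\big(1/T;\{(s_h^k,a_h^k):(k,h)\in G_j\}\times\mathcal V\big)$.

*Proof.* See Appendix C. □

One group recovers the regret bound of [MLR, Theorem 5.1]. If transitions are deterministic outside an unknown region of Eluder dimension $n$, two groups give the leading term $n\sqrt{\sum_j\mathrm{Var}_j^*}$.

## 6 CONCLUSION

Mean realizability alone suffices for second-order regret that adapts to the best partition in hindsight, both in bandits and in model-based RL. It remains open whether a regression oracle can attain this guarantee efficiently, and what the optimal additive terms are.

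## A PROOFS OF LEMMAS 4.4–4.6

We drop the argument $e$ when the duel is fixed.

### A.1 PROOF OF LEMMA 4.4

The coefficients $w_t^2g_t^2$ and $\rho_tw_t^2u_t$ lie in $[0,1]$, as do $z_t$ and $v_t$. Hence all wealths stay positive. In round $t$ the total wealth changes by

$$\tfrac12w_t^2(z_t-v_t)(A_t-\rho_tB_t).$$

If $A_t<B_t$, this is zero. Otherwise $\rho_t=v_t=1\ge z_t$, so it is nonpositive. Every wealth is therefore at most 2. For each bettor, the logarithms of its update factors sum to at most $\log(2/p)\le\ell$.

We have $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. For $a,z,v\in[0,1]$ we also have $a^2(z-v)^2\le a(z+v)$. Thus

$$\log\big(1+\tfrac12a(z-v)\big)\ge\tfrac14a(z-3v).$$

Taking $a=w_s^2g_s^2$ and summing proves the first claim. Taking $a=\rho_sw_s^2u_s$, with $z$ and $v$ exchanged, gives

$$\sum_{s\le t}\rho_sw_su_s\le3\sum_{s\le t}\rho_sw_s^2u_sz_s+4\ell(u)\le3\sum_{s\le t}w_su_sz_s+4\ell(u).$$

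Since $1=w_sv_s\le w_s(\rho_s+b_s)$, the second claim follows. □

### A.2 PROOF OF LEMMA 4.5

Let $S_t(e)=\sum_{s\le t}w_s^2g_s^2\sigma_s^2$. Define $\mathcal E$ as the event that, for all $t$, $e$ and $u$,

$$S_t(e)\le2\sum_{s\le t}w_s^2g_s^2\varepsilon_s^2+4\ell(e),\tag{A.1}$$

$$\sum_{s\le t}w_sg_s\varepsilon_s\le\tfrac1{64}S_t(e)+64\ell(e),\tag{A.2}$$

$$\sum_{s\le t}w_su_s\varepsilon_s^2\le2\sum_{s\le t}w_su_s\sigma_s^2+2\ell(u).\tag{A.3}$$

For a fixed label, $w_sg_s$ and $w_su_s$ are predictable and at most 1 in absolute value. By Lemma E.1, each inequality fails with probability at most $\delta p/8$, where $p$ is the prior weight of that label. A union bound gives $\Pr(\mathcal E)\ge1-3\delta/8$.

Put $\mu_t=w_t+w_t^2\sigma_t^2$, and note that $\mu_tb_t^2\le2$.

**Lemma A.1.** On $\mathcal E$, the function $f_*$ is never eliminated, and every duel satisfies $\sum_{t\le T}\mu_tg_t^2\le6000\,\ell(e)$.

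*Proof.* Suppose $f_*\in\mathcal F_t$. For $s\le t$, the value $f_*(x_s)$ lies in the range of $\mathcal F$, so

$$z_s\le\varepsilon_s^2\le2z_s+2b_s^2.$$

By (A.1), Lemma 4.4 and $w_sb_s^2\le1$, every duel satisfies

$$S_t\le4(3E_t+4\ell)+4E_t+4\ell=16E_t+20\ell.\tag{A.4}$$

Consider a duel $(C,C')$ with $f_*\in C_t$. For every $s\le t$, the value $f_*(x_s)$ lies in the range of $C_s$. Hence $g_s(f_*(x_s)-m_s)\le-g_s^2/2$. By (A.2) and (A.4),

$$Z_t\le-\tfrac12E_t+\tfrac1{64}(16E_t+20\ell)+64\ell\le-\tfrac14E_t+65\ell.$$

This is negative when $E_t\ge300\ell$, so (4.4) does not remove $f_*$. Induction on $t$ proves the first claim.

Now take any duel, and consider the first block end, if there is one, at which $E_t\ge300\ell$. Either this duel or its reverse has a nonnegative score. One of the two cells is therefore removed, and $g_s=0$ from then on.

Since $w_sg_s^2\le b_s$, a block adds at most 2 to the evidence. As $\ell\ge\log8>2$, we get $E_T\le301\ell$. By (A.4),
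$$\sum_t\mu_tg_t^2=E_T+S_T\le17E_T+20\ell\le6000\ell.\qquad\square$$

**Lemma A.2.** Let $\epsilon\in\Xi$, and let $G$ be nonempty with $b_s>\epsilon$ for all $s\in G$. For any $t$ and any $f,f'\in\mathcal F_t$, some duel $e$ satisfies $\ell(e)\lesssim\iota\min\{d(G),\log N_{\mathcal F}(\epsilon)\}$ and

$$|g_s(e)|\ge|f(x_s)-f'(x_s)|-4\epsilon\qquad\text{for all }s\in G\cap[t].$$

*Proof.* Both functions belong to $\mathcal F_s$ for $s\le t$. It therefore suffices to find two cells of one family that contain $f$ and $f'$ respectively, and whose ranges have length at most $2\epsilon$ in the rounds of $G$. Net cells at scale $\epsilon$ do this with $\ell(e)\lesssim\iota+\log N_{\mathcal F}(\epsilon)$.

For the other bound, start with $I=\varnothing$ and scan $G$ in time order. Add $s$ to $I$ whenever $x_s$ is $\epsilon$-independent of the points already selected. Then $|I|\le d(G)$. The first round of $G$ is selected because its width exceeds $\epsilon$, so $I$ is nonempty.

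Take the sample cells for $I$ with labels $(\lfloor T^2f(x_i)\rfloor)_{i\in I}$ and $(\lfloor T^2f'(x_i)\rfloor)_{i\in I}$. Their duel has $\ell(e)\lesssim\iota\,d(G)$. In a round $s\in G$, two members of the same cell differ by at most $T^{-2}$ at each $x_i$ with $i\in I\cap[s]$.

- If $s\in I$, they differ at $x_s$ by at most $T^{-2}\le\epsilon$.
- If $s\notin I$, their squared differences on the earlier selected points sum to at most $T^{-3}\le\epsilon^2$. Since $x_s$ is not $\epsilon$-independent of those points, they differ at $x_s$ by at most $\epsilon$.

Both ranges thus have length at most $\epsilon$. Of the net duel and the sample duel, choose the one with the smaller $\ell$. □

We now prove the inequality of Lemma 4.5. Fix $\epsilon$ and a nonempty $G$ as in its statement, and write $k=d(G)$. By Lemmas A.1 and A.2, there is a $\beta$ with $1\le\beta\lesssim\iota\min\{k,\log N_{\mathcal F}(\epsilon)\}$ such that

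$$\sum_{s\in G\cap[t]}\mu_s\big(|f(x_s)-f'(x_s)|-4\epsilon\big)_+^2\le\beta\qquad\text{for all }t\text{ and }f,f'\in\mathcal F_t.\tag{A.5}$$

Let $\eta=2^i\cdot8\epsilon\sqrt k$ for an integer $i\ge0$, and let $\tau>0$. Define

$$G_{\eta,\tau}=\{t\in G:\ \eta<b_t\le2\eta,\ \mu_tb_t^2>\tau\}.$$

Process this set in time order, with an infinite supply of initially empty lists. Append $t$ to the first list such that $x_t$ is $\eta$-independent of the points in that list. An empty list always qualifies, because $b_t>\eta$. Since $\eta\ge\epsilon$, every list has at most $k$ entries.

When $t$ is processed, choose $f,f'\in\mathcal F_t$ such that $h=f-f'$ has $|h(x_t)|>\eta$. Each skipped list $\mathcal L$ must satisfy $\sum_{s\in\mathcal L}h(x_s)^2>\eta^2$. The triangle inequality gives

$$\Big(\sum_{s\in\mathcal L}(|h(x_s)|-4\epsilon)_+^2\Big)^{1/2}>\eta-4\epsilon\sqrt k\ge\eta/2.$$

Every $s\in\mathcal L$ has $\mu_s>\tau/(4\eta^2)$, so $\mathcal L$ contributes more than $\tau/16$ to (A.5). At most $16\beta/\tau$ lists can be skipped, and hence $|G_{\eta,\tau}|\le k(1+16\beta/\tau)$. Using the bound $|G_{\eta,\tau}|\le T$ for $\tau\le1/T$, we obtain

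$$\sum_{t\in G:\ \eta<b_t\le2\eta}\mu_tb_t^2=\int_0^2|G_{\eta,\tau}|\,d\tau\le1+2k+16k\beta\log(2T).$$

There are at most $\log_2T$ values of $\eta$ below 1. Summing over them gives $\sum_{t\in G}\mu_tb_t^2\lesssim\iota^2k\beta\lesssim\iota^3\kappa(G)$. The argument is deterministic on $\mathcal E$, so it holds for all $G$ at once. □

### A.3 PROOF OF LEMMA 4.6

On $\mathcal E$ we have $z_t\le\varepsilon_t^2$. Lemma 4.4 and (A.3) give

$$\sum_tu_t\le\sum_tw_tu_tb_t+6\sum_tw_tu_t\sigma_t^2+10\ell(u).$$

Let $G'_j=\{t\in G_j:u_t>0\}$. By $u_t\le b_t$ and the Cauchy–Schwarz inequality, the rounds in $G'_j$ contribute at most

$$\sum_{t\in G'_j}w_tb_t^2+6\Big(\sum_{t\in G'_j}w_t^2\sigma_t^2b_t^2\Big)^{1/2}\Lambda(G_j)^{1/2}$$

to the right side. Since $d(G'_j)\le d(G_j)$, Lemma 4.5 applies to $G'_j$ and bounds both sums by $O(\iota^3\kappa(G_j))$. Summing over $j$ completes the proof. □

## B PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

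*Proof of Theorem 4.1.* Rescale to $R=1$, work on $\mathcal E$, and assume that some round is suboptimal. Rounding $\epsilon$ up to an element of $\Xi$ at most doubles it and increases no complexity term. We may therefore assume $\epsilon\in\Xi$.

Let $\bar d=\max_jd(G_j)$. If $10\epsilon\sqrt{\bar d}>1$, the claim follows from $\mathrm{Regret}(T)\le T$. Otherwise choose $\alpha\in\Xi$ with $10\epsilon\sqrt{\bar d}\le\alpha<20\epsilon\sqrt{\bar d}$. Choose $\phi\in\mathcal N_\epsilon$ with $\|\phi-f_*\|_\infty\le\epsilon$, and let $u$ be the corresponding target (4.5).

Because $f_*\in\mathcal F_t$, the choice of $x_t$ gives

$$\Delta_t\le\sup_{f\in\mathcal F_t}f(x_t)-f_*(x_t)\le b_t.$$

The gap of $x_t$ under $\phi$ is within $2\epsilon$ of $\Delta_t$. It follows that $\Delta_t\le u_t+\alpha+2\epsilon$. It also follows that $u_t>0$ implies

$$b_t\ge\Delta_t>\alpha-2\epsilon\ge8\epsilon\sqrt{\bar d}.$$

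Such a round is suboptimal, so it lies in some $G_j$. Lemma 4.6 thus applies, with $\ell(u)\lesssim\iota+\log N_{\mathcal F}(\epsilon)$. Adding $(\alpha+2\epsilon)T$ to its bound proves the theorem. □

*Proof of Corollary 4.2.* In parts (a)–(d) use $\epsilon=R/T$.

(a) Take $J=1$.

(b) Split the suboptimal rounds according to whether $\sigma_t>0$. The noisy group has $\kappa\le k^2$, and the other group has zero variance. Both have $\kappa\le d_{\mathcal F}\log N_{\mathcal F}$.

(c) By Cauchy–Schwarz,
$$\sum_j\sqrt{\kappa(G_j)\Lambda(G_j)}\le\Big(\mathrm{Regret}(T)\sum_j\kappa(G_j)\eta_j\Big)^{1/2}.$$
Now use the fact that $x\le a\sqrt x+b$ implies $x\le a^2+2b$.

(d) Group the rounds by the value of $x_t$. A single point has Eluder dimension at most 1, and $\log N_{\mathcal F}\le|\mathcal X|\log(T+1)$.

(e) The Hölder ball has $\log N_{\mathcal F}(\epsilon)=O(\epsilon^{-D/s})$ (Kolmogorov & Tikhomirov, 1959). On a cube of side $a$, each difference $f-f'$ is within $O(a^s)$ of a Taylor polynomial $\langle\theta,\psi(x)\rangle$. The normalized monomial vector $\psi$ has constant dimension, $\|\psi\|\le1$, and $\|\theta\|=O(1)$.

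Choose $\lambda\asymp\epsilon^2$ so that always $\lambda\|\theta\|^2\le\epsilon^2$. Let $n=O(\iota)$ be an integer exceeding the bound in Lemma E.2. Tile $[0,1]^D$ by $\widetilde O(\epsilon^{-D/s})$ cubes on which the Taylor error is at most $\epsilon/(4\sqrt n)$.

Suppose a cube contained $n$ points, each $\epsilon'$-independent of its predecessors, with $\epsilon'\ge\epsilon$. The polynomials of the witnessing differences would satisfy

$$\sum_{i'<i}\langle\theta_i,\psi_{i'}\rangle^2\le(5\epsilon'/4)^2,\qquad|\langle\theta_i,\psi_i\rangle|\ge3\epsilon'/4.$$

Since $1+\frac{25}{16}\le5\cdot\frac9{16}$, this contradicts Lemma E.2. Each cube therefore has Eluder dimension $O(\iota)$.

Grouping by cubes and applying Cauchy–Schwarz gives regret $\widetilde O(\sqrt{\epsilon^{-D/s}\Lambda}+\epsilon^{-D/s}+\epsilon T)$. Take $\epsilon=\max\{(\Lambda/T^2)^{s/(2s+D)},T^{-s/(s+D)}\}$, which lies in $[1/T,1]$. □

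## C PROOFS FOR REINFORCEMENT LEARNING

Let $\tau_k$ be the last active step of episode $k$. Put $W_k=\sum_{h\le\tau_k}b_{k,h}\le2$ and $W=\sum_kW_k$. Whether a step is active is known before its transition. Also, $\tau_k<H$ implies $W_k\ge1$.

### C.1 OPTIMISM

Suppose $f_*\in\mathcal F^k$, an event determined before episode $k$. Since $Q_h^*\le1$, backward induction gives $V_h^*\le V_{k,h}\le1$. At an active step, the definition of the width gives

$$V_{k,h}(s_h^k)\le r_h(s_h^k,a_h^k)+[\mathbb PV_{k,h+1}](s_h^k,a_h^k)+b_{k,h}.$$

Let $U_h$ be either $V_{k,h}-V_h^{\pi^k}$ or $V_{k,h}-V_h^*$. In both cases $0\le U_h\le1$ and $U_{H+1}=0$. The Bellman equations imply

$$U_h(s_h^k)\le[\mathbb PU_{h+1}](s_h^k,a_h^k)+b_{k,h}\quad(h\le\tau_k),\qquad U_{\tau_k+1}(s^k_{\tau_k+1})\le W_k.\tag{C.1}$$

For the first choice of $U$, telescope (C.1) up to $\tau_k$. Then take the expectation $\mathbb E^k$ given the past episodes and $s_1^k$. This gives

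$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le U_1(s_1^k)\le2\,\mathbb E^kW_k.$$

Apply Lemma E.1 to $W_k/2$. On $\mathcal E$, outside an event of probability $\delta/8$,

$$\mathrm{Regret}(K)\le4W+16\log(8/\delta).\tag{C.2}$$

### C.2 VARIANCE OF THE VALUE ERROR

Now let $U_{k,h}=(V_{k,h}-V_h^*)_+$. On $\mathcal E$, this is the second choice above. Let $Y$ be the sum of $[\mathbb VU_{k,h+1}](s_h^k,a_h^k)$ over all active steps. At active steps put

$$X_{k,h}=[\mathbb PU_{k,h+1}^2](s_h^k,a_h^k)-U_{k,h+1}(s_{h+1}^k)^2,$$

and put $X_{k,h}=0$ elsewhere. These are martingale differences bounded by 1. Squaring is 2-Lipschitz on $[0,1]$, so their conditional variances sum to at most $4Y$.

On $\mathcal E$, (C.1) gives $U_{k,h}(s_h^k)^2-\big([\mathbb PU_{k,h+1}](s_h^k,a_h^k)\big)^2\le2b_{k,h}$ at active steps. Hence

$$[\mathbb VU_{k,h+1}](s_h^k,a_h^k)\le X_{k,h}+U_{k,h+1}(s_{h+1}^k)^2-U_{k,h}(s_h^k)^2+2b_{k,h}.$$

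Telescoping and using the second part of (C.1) gives $Y\le\sum X_{k,h}+3W$. By Lemma E.1 with $\lambda=1/8$, we have $\sum X_{k,h}\le Y/2+8\log(8/\delta)$ outside an event of probability $\delta/8$. Therefore

$$Y\le6W+16\log(8/\delta).\tag{C.3}$$

### C.3 REGRET ANALYSIS

*Proof of Theorem 5.1.* The event $\mathcal E$ and the bounds (C.2) and (C.3) hold together with probability at least $1-5\delta/8$. None of them depends on the partition.

Put $\bar d=\max_jd_j$, $\bar\kappa=\sum_j\kappa_j$ and $\epsilon=\min\Xi\in[1/T,2/T)$. If $8\epsilon\sqrt{\bar d}>1$, then $\mathrm{Regret}(K)\le T\le16\sqrt{\bar d}$, and the claim holds. Otherwise choose $\alpha\in\Xi$ with $8\epsilon\sqrt{\bar d}\le\alpha<16\epsilon\sqrt{\bar d}$.

Apply Lemma 4.6 to $u_t=(b_t-\alpha)_+$. Since $\alpha T\le32\sqrt{\bar d}$ and $\kappa(G_j)\le\kappa_j$,

$$W\lesssim\iota^{3/2}\sum_j\sqrt{\kappa_j\Lambda(G_j)}+\iota^3\bar\kappa.$$

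At an active step, $\sigma_t^2=\mathbb VV_{k,h+1}\le2\mathbb VV_{h+1}^*+2\mathbb VU_{k,h+1}$. At other steps, $\sigma_t=0$. Cauchy–Schwarz and (C.3) now give

$$W\lesssim\iota^{3/2}\sum_j\sqrt{\kappa_j\mathrm{Var}_j^*}+\sqrt{\iota^3\bar\kappa\,(W+\iota)}+\iota^3\bar\kappa.$$

Solving for $W$ and substituting into (C.2) proves the theorem. □

## D PROOF OF THEOREM 4.3

**Construction** Set

$$n_j=\min\{L,\lfloor D_j/2\rfloor\},\quad a_j=\lfloor D_j/n_j\rfloor\ge2,\quad s_j=\sqrt{\Lambda_j/T_j}\le\tfrac12,\quad\gamma_j=\tfrac14s_j\sqrt{a_j/T_j}.$$

The group $G_j$ consists of $T_j$ consecutive rounds with decision set $\{j\}\times[a_j]^{n_j}$. The class is indexed by $\vartheta\in\prod_j[a_j]^{n_j}$, with

$$f_\vartheta(j,x)=\tfrac12+\gamma_j\sum_{i=1}^{n_j}\mathbf 1\{x_i=\vartheta_{j,i}\}.$$

Rewards in $G_j$ take the two values $\frac12\pm s_j$ and have this mean. Since $n_j^2a_j\le D_j^2\le T_j$, we have $n_j\gamma_j\le s_j/4$. The larger value thus has probability in $[\frac12,\frac58]$, and each variance is at most $s_j^2$. The bounds on $\Lambda(G_j)$ and $|\mathcal F|$ follow.

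**Eluder Dimension** Let $\psi(x)\in\mathbb R^{n_ja_j}$ be the concatenated one-hot encoding of $x$, divided by $\sqrt{n_j}$. On group $j$, every difference of two functions has the form $\langle\theta,\psi(x)\rangle$ with $\|\theta\|^2\le2n_j^2\gamma_j^2$. It takes values in $\gamma_j\mathbb Z$.

A difference witnessing $\epsilon'$-independence therefore has absolute value at least $\max\{\gamma_j,\epsilon'\}$ at the new point. Lemma E.2 with $\lambda=1/(2n_j^2)$ gives $d(G_j)\lesssim D_j\log D_j$.

**Regret** Draw $\vartheta$ uniformly. Fix a coordinate $(j,i)$ and condition on all the others. Let $P_a$ be the law of the interaction when $\vartheta_{j,i}=a$. Let $P_0$ be the law when this coordinate's term is deleted from the mean. Let $N_a$ count the rounds in $G_j$ whose action has $i$-th entry $a$.

For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. The chain rule then gives $\mathrm{KL}(P_0\|P_a)\le2(\gamma_j/s_j)^2\,\mathbb E_{P_0}N_a$. By the inequalities of Pinsker and Jensen,

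$$\frac1{a_j}\sum_a\mathbb E_{P_a}N_a\le\frac{T_j}{a_j}+T_j\frac{\gamma_j}{s_j}\sqrt{\frac{T_j}{a_j}}\le\frac{3T_j}4.$$

This coordinate contributes at least $\gamma_jT_j/4$ to the average regret. Summing over coordinates gives at least $\frac1{16}\sum_j\sqrt{n_j^2a_j\Lambda_j}$. Finally, $n_ja_j\ge D_j/2$, $n_j\ge\min\{D_j,L\}/3$ and $16\sqrt6<40$. Some $\vartheta$ attains at least the average. □

## E AUXILIARY LEMMAS

Both lemmas are standard.

**Lemma E.1** (Freedman-type inequality). Let $X_t$ be martingale differences with $|X_t|\le1$. Fix $\lambda\in(0,1]$ and $\ell>0$. With probability at least $1-\exp(-\ell)$, for all $t$,

$$\sum_{s\le t}X_s\le\lambda\sum_{s\le t}\mathbb E_sX_s^2+\ell/\lambda.$$

For adapted $Y_t\in[0,1]$, each of the following also holds for all $t$ with that probability:

$$\sum_{s\le t}\mathbb E_sY_s\le2\sum_{s\le t}Y_s+4\ell,\qquad\sum_{s\le t}Y_s\le2\sum_{s\le t}\mathbb E_sY_s+2\ell.$$

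*Proof.* We have $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence $\exp(\lambda\sum X_s-\lambda^2\sum\mathbb E_sX_s^2)$ is a supermartingale, and Ville's inequality gives the first claim. For the others, take $X_s=\pm(Y_s-\mathbb E_sY_s)$ and $\lambda=\frac12$, and use $\mathbb E_sX_s^2\le\mathbb E_sY_s$. □

**Lemma E.2** (Elliptical potential). Let $\lambda>0$. For $i\in[n]$, let $\psi_i,\theta_i\in\mathbb R^D$ satisfy $\|\psi_i\|\le1$ and

$$0<\lambda\|\theta_i\|^2+\sum_{i'<i}\langle\theta_i,\psi_{i'}\rangle^2\le5\langle\theta_i,\psi_i\rangle^2.$$

Then $n\lesssim D\log(2+1/\lambda)$.

*Proof.* Let $\Sigma_i=\lambda I+\sum_{i'<i}\psi_{i'}\psi_{i'}^\top$. Cauchy–Schwarz gives $\psi_i^\top\Sigma_i^{-1}\psi_i\ge1/5$. Therefore

$$(6/5)^n\le\det(\Sigma_{n+1})/\lambda^D\le\big(1+n/(\lambda D)\big)^D.$$

With $x=n/D$, this implies $x\log(6/5)\le\log(1+x)+\log(1+1/\lambda)$, and the claim follows. □
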